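# One-Sided Sensitivity Characterizes Dimension-Free Agnostic Learning with Weak Features from Invertible Transitive Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training inputs often contain weak features (WFs), which are missing, under-reported, misobserved or only partly specified. We determine which binary hypothesis classes can be learned agnostically from discrete WFs with a sample size independent of the number of WFs. We assume that features are weakened independently by a known invertible matrix with transitive support. The target distribution is arbitrary and may itself contain weak values. In this model, dimension-free learning is possible exactly when the VC dimension and the *one-sided sensitivity* are both bounded. The latter counts the features whose individual weakening changes the difference of two hypotheses at a point. When both are bounded, empirical risk minimization on randomly transformed data reaches excess risk $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ samples, even if each hypothesis depends on every feature. For width-$k$ decision lists with entries observed with probability $p\le1/2$, the exponent of $1/\varepsilon$ is $p^{-O(k)}$, and an exponent of order $p^{-k}$ is necessary when $p^k$ is small. For fixed $p$ and $k$, realizable decision lists are learnable in polynomial time.

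## 1. Introduction

A predictor is often trained on records of lower quality than the inputs it will later receive. A weak label affects one variable, so its mechanism can often be inverted at a moderate cost. Weak features (WFs) affect many variables at once, and inverting their mechanism can cost a factor exponential in their number.

Sugiyama & Uchida (2025) unified discrete WFs under the name weak features learning (WFL). They analyze a feature estimation model $\boldsymbol g$ followed by a label prediction model $f$. Their bounds contain the sum of the estimation errors of $\boldsymbol g$ over all WFs, and their consistency theorems assume that the ordinary features determine the exact values of the WFs. They also leave open how a bound should reflect the importance of the WFs to the prediction. The following question therefore remains. *When there are many WFs and they cannot be predicted, which input-output relationships can still be learned?*

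We answer this question at the dimension-free scale for independent weakening by a known invertible matrix with transitive support, which we call *regular*. The relevant notion of importance is local. Fix an input, weaken one feature at a time, and count the features that change the output. For example, the rule "some recorded test is positive" depends on every test, but at any input there is at most one test whose loss changes its answer.

Our contributions are listed below. They concern binary classification under regular weakening.

1. We show that bounded one-sided sensitivity keeps the expected output bounded when the weakening probabilities are continued to small complex values, uniformly in the dimension (Section 4.1).

2. We give a learner that uses $V\varepsilon^{-\kappa}$ samples for any class of VC dimension $V$. The exponent $\kappa$ depends only on the sensitivity and the weakening matrix. No feature estimation model is needed (Section 4.2).

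3. We prove that every class of sensitivity $s$ needs $\exp(\Omega(s^{1/3}))$ samples at constant accuracy, when the target distribution may use every state of the features. This completes the characterization. In particular, a family of classes that is learnable dimension-free with 1% of the entries removed remains so with 99% removed (Section 4.3).

4. For width-$k$ decision lists with missing values, we show that the optimal exponent is $p^{-\Theta(k)}$ when $p\le1/2$ and $p^k$ is small. We also give a realizable learner that runs in polynomial time for fixed $p$ and $k$. These results hold for fully observed targets as well (Section 4.4).

## 2. Related work

### 2.1. Learning from Weakened Inputs

Classical methods correct statistics that involve few features (Shackelford & Volper, 1988; Decatur & Gennaro, 1995). Kou et al. (2026) show that halfspaces with margin $\gamma$ in dimension $d$ have sample complexity $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ under random erasures, and ask which classes need only polynomially many samples. Zhou et al. (2023) study training and target populations with different missingness rates.

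The closest dimension-free results concern population recovery (Dvir et al., 2012; Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). The probability of one conjunction can be estimated from $\mathrm{poly}(1/\varepsilon)$ erased samples. Under bit flips, constant accuracy needs $\exp(\Theta(d^{1/3}))$ samples. Those analyses reduce to a generating function of the Hamming weight. We use their ideas of analytic continuation and moment matching, but general classes admit no such reduction.

Adding noise and extrapolating backwards is the SIMEX method of Cook & Stefanski (1994). Genans & Scornet (2026) apply Richardson extrapolation to missing data and cancel the bias exactly at an order equal to the number of incomplete features. Our order does not depend on that number. Our change of variables follows Barvinok (2016).

### 2.2. Sensitivity of Boolean Functions

A Boolean function with bounded two-sided sensitivity depends on boundedly many variables (Simon, 1983), and its degree is at most the square of its sensitivity (Huang, 2019). When every weakening step is reversible, the sufficiency of our criterion is therefore essentially classical. The new case is irreversible weakening, where the degree and the number of relevant variables are unbounded.

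Our combinatorial argument uses a recursion of Kenyon & Kutin (2004) and the quadratic relation between fractional and integral monotone block sensitivity due to Knop et al. (2021). We prove the versions that we need. The expansion in Lemma 4.2 is in the spirit of the switching lemma (Håstad, 1986), with fractional covers in place of terms.

## 3. Formulation

### 3.1. Review of ERM

An instance $X=(X^{\mathrm w},X^{\mathrm o})$ consists of $d$ features $X^{\mathrm w}\in\mathcal S^d$, where $\mathcal S$ is finite, and ordinary features $X^{\mathrm o}\in\mathcal X^{\mathrm o}$. The label is $Y\in\{\pm1\}$. The target law $P$ of $(X,Y)$ is arbitrary, and $R(f)=P(f(X)\ne Y)$. This is the risk bounded in Theorem 3.1 of Sugiyama & Uchida (2025), for the 0-1 loss.

Let $\mathcal F$ be a class of functions $\mathcal S^d\times\mathcal X^{\mathrm o}\to\{\pm1\}$ with VC dimension $V\ge1$, subject to the usual measurability conditions. With probability $1-\delta$, empirical risk minimization (ERM) on $n$ independent samples from any law has excess risk at most

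$$C\sqrt{(V+\log(1/\delta))/n} \tag{3.1}$$

under that law (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). Throughout, $c,C>0$ are absolute constants that may change between occurrences.

### 3.2. Formulation of Regular Weakening

The learner receives independent copies of $(\overline X^{\mathrm w},X^{\mathrm o},Y)$. Given $(X,Y)$, the coordinates $\overline X^{\mathrm w}_j$ are drawn independently from $W(X_j^{\mathrm w},\cdot)$, where $W\neq I$ is a known stochastic matrix on $\mathcal S$. A *move* $a\to a'$ is a pair $a\ne a'$ with $W(a,a')>0$.

**Definition 3.1.** $W$ is *regular* if it is invertible and $W(a,a')W(a',a'')>0$ implies $W(a,a'')>0$.

The following mechanisms are regular for $0<p<1$.

- **Missing values.** $\mathcal S$ consists of $K$ exact values and the symbol "?". An exact value is kept with probability $p$ and otherwise becomes "?". The symbol "?" stays fixed.
- **Under-reporting.** $\mathcal S=\{0,1\}$, and each 1 is recorded as 0 with probability $1-p$.
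- **Misobservation.** $W$ is any invertible stochastic matrix with positive entries.
- **Any discrete WF mixed with exact values.** An exact value is kept with probability $p$. Otherwise it is replaced by a weak symbol, such as a complementary value or a candidate set, drawn from any known value-dependent law. Weak symbols stay fixed.

Let $n(\mathcal F,\varepsilon)$ be the least $n\ge1$ for which some learner, for every $P$, returns $h$ with $R(h)\le\inf_{\mathcal F}R+\varepsilon$ with probability at least $2/3$. The learner may be randomized, improper and computationally unbounded.

**Definition 3.2.** The *one-sided sensitivity* $s(F)$ of a function $F$ is the maximum, over inputs $x$, of the number of coordinates $j$ at which some move of $x_j^{\mathrm w}$ changes $F(x)$. For a class, set $s(\mathcal F)=\max_{f,f'\in\mathcal F}s(f-f')$.

Differences appear because learning only requires comparing hypotheses. If $\mathcal F$ contains a constant, then $s(\mathcal F)$ is within a factor of two of $\max_f s(f)$.

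Let $w$ be the smallest positive entry of $W$, and let $m$ be the largest number of moves from one state. With $\|\cdot\|$ denoting the maximum absolute row sum, put

$$\Lambda=4\|W^{-1}\|/w^2\ge4 .$$

### 3.3. Learning Algorithm

A regular $W$ has a positive diagonal. Indeed, a nonzero term of $\det W$ places every state on a cycle of positive entries, and transitivity applies. Hence the matrices that vanish wherever $W$ vanishes form an algebra containing $I$. This algebra contains $W^2$ and, by the Cayley–Hamilton theorem, $W^{-1}$.

List the moves from $a$ as $a\to a^{(1)},a^{(2)},\dots$. For $h\in[m]$, let row $a$ of the matrix $E_h$ be $W^2(a,a^{(h)})(\delta_a-\delta_{a^{(h)}})$, or zero if $a$ has no $h$-th move. Define

$$T_t=W^2+\sum_{h=1}^m t_hE_h,\qquad H_t=W^{-1}T_t .$$

The matrix $T_t$ is stochastic for $t\in[0,1]^m$, and $T_{(1,\dots,1)}=I$.

For $t\in[0,1/\Lambda]^m$, the matrix $H_t$ is also stochastic. Its rows sum to one, it vanishes wherever $W$ does, and $\|H_t-W\|\le2\|W^{-1}\|/\Lambda\le w$. Applying $H_t$ to the observed features therefore simulates weakening by $T_t$.

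An *extrapolation rule* is a finitely supported function $\lambda:[0,1/\Lambda]^m\to\mathbb R$. Write $\|\lambda\|_1=\sum_t|\lambda(t)|$.

**Definition 3.3 (Extrapolated ERM).** Given a rule $\lambda$, perform the following steps.

(i) For each sample independently, draw $t$ with probability $|\lambda(t)|/\|\lambda\|_1$.

(ii) Weaken each observed WF of that sample again using $H_t$, and multiply its label by the sign of $\lambda(t)$.

(iii) Run ERM over $\mathcal F$ on the transformed samples.

## 4. Theoretical analysis

Section 4.1 constructs an extrapolation rule whose quality does not depend on $d$. Sections 4.2 and 4.3 give the two directions of the characterization. Section 4.4 treats decision lists.

### 4.1. Deriving an Analytical Tool

Let $u$ be a real function on the subsets of a finite set $N$. A *block at $A\subseteq N$* is a set $B\subseteq N\setminus A$ with $u(A\cup B)\ne u(A)$. Let $s(u)$ be the largest number of singleton blocks at any $A$. Define the fractional cover number

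$$b(u)=\max_{A\subseteq N}\ \min\Big\{\pi(N):\ \pi\in\mathbb R_{\ge0}^N,\ \pi(B)\ge1\text{ for every block $B$ at $A$}\Big\},$$

where $\pi(B)=\sum_{i\in B}\pi_i$. The first lemma shows that single features control blocks of every size. Its proof is in Appendix A.1.

**Lemma 4.1.** *Every set function $u$ satisfies $b(u)\le2^{36s(u)}$.*

The second lemma converts this combinatorial bound into an analytic one. Its proof is in Appendix A.2.

**Lemma 4.2.** *Suppose that $|u|\le1$ and $b(u)\le b$ for an integer $b\ge1$. For all complex numbers $y_i$ with $|y_i|\le1/(12b)$,*

$$\Big|\sum_{U\subseteq N}u(U)\prod_{i\in U}y_i\prod_{i\in N\setminus U}(1-y_i)\Big|\le2 . \tag{4.1}$$

The absolute values of the weights in (4.1) can sum to $\exp(\Omega(|N|/b))$, so the lemma describes cancellation.

A *slice* of a function $F$ is obtained by fixing an input $x$, a set $N$ of coordinates, and one move for each coordinate in $N$. It is the set function $u(U)=F(x^U)$, where $x^U$ results from performing the moves in $U$. Let $b(F)$ be the maximum of $b(u)$ over all slices. Each slice has $s(u)\le s(F)$, so $b(F)\le2^{36s(F)}$.

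The expected value of $F$ after weakening $x$ by $T_t$ is the polynomial

$$\Phi_{F,x}(t)=\sum_{z\in\mathcal S^d}F(z,x^{\mathrm o})\prod_{j=1}^dT_t(x^{\mathrm w}_j,z_j).$$

The following theorem is proved in Appendix A.3.

**Theorem 4.3.** *Let $W$ be regular, let $b\ge1$ be an integer, and let $0<\varepsilon\le1/2$. There is an explicit extrapolation rule $\lambda$, depending only on $W,b,\varepsilon$, such that*

$$\|\lambda\|_1\le\varepsilon^{-\kappa},\qquad \kappa=\Lambda^{Cmb},$$

*and, for every $d$, every $F$ with $|F|\le1$ and $b(F)\le b$, and every $x$,*

$$\Big|\sum_t\lambda(t)\Phi_{F,x}(t)-F(x)\Big|\le\varepsilon . \tag{4.2}$$

### 4.2. Analysis of Learning with Bounded Sensitivity

Let $b(\mathcal F)$ be the least positive integer that bounds $b(f-f')$ for all $f,f'\in\mathcal F$. By Lemma 4.1, $b(\mathcal F)\le2^{36s(\mathcal F)}$. The next theorem is proved in Appendix A.4.

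**Theorem 4.4.** *Let $W$ be regular and $0<\varepsilon\le1/2$. Run extrapolated ERM with the rule of Theorem 4.3 for $b=b(\mathcal F)$. For every $P$, with probability at least $1-\delta$, its output satisfies*

$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le\varepsilon+C\varepsilon^{-\kappa}\sqrt{\frac{V+\log(1/\delta)}{n}} . \tag{4.3}$$

*In particular, $n(\mathcal F,\varepsilon)\le V\varepsilon^{-\Lambda^{Cm\,b(\mathcal F)}}$.*

Optimizing $\varepsilon$ gives a polynomial rate in $V/n$. The bound contains neither the number of WFs nor a feature estimation error. It permits arbitrary dependence among the features, and the ordinary features need not carry any information about the WFs.

### 4.3. Necessity of Bounded Sensitivity

The lower bound applies to each individual class. Its proof is in Appendix A.5.

**Theorem 4.5.** *For every regular $W$, every class $\mathcal F$ and every $0<\varepsilon\le1/64$,*

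$$n(\mathcal F,\varepsilon)\ge\max\Big\{V/2,\ c\exp\big(c\,(w\,s(\mathcal F))^{1/3}\big)\Big\}.$$

Combining the two directions gives our main result.

**Theorem 4.6 (Characterization).** *Fix a regular $W$. For any family of binary classes, with any numbers of WFs, the following are equivalent.*

*(a) $n(\mathcal F,1/64)$ is bounded over the family.*

*(b) The VC dimension and $s(\mathcal F)$ are both bounded over the family.*

*(c) There is a finite $\kappa'$ such that $n(\mathcal F,\varepsilon)\le\varepsilon^{-\kappa'}$ for every class in the family and every $0<\varepsilon\le1/2$.*

Indeed, Theorem 4.5 gives (a)⇒(b), Theorem 4.4 gives (b)⇒(c), and (c)⇒(a) is immediate.

Condition (b) depends on $W$ only through its support. Among regular matrices with the same moves, the weakening probabilities can change the exponent but cannot change whether dimension-free learning is possible. The theorem also excludes slow dimension-free rates: a uniform bound at one fixed accuracy forces a polynomial bound at all accuracies.

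### 4.4. Decision Lists with Missing Values

Consider missing values with observation probability $p\le1/2$. Larger $p$ can be reduced to this case by hiding more entries.

A *term* is a conjunction of at most $k$ tests $x_j^{\mathrm w}=a$, where $a$ is an exact value. A test fails on "?". A *width-$k$ decision list* is a sequence of labeled terms ending with the empty term, and it outputs the label of the first term that holds. Its length is unrestricted. Such lists include all $k$-DNF formulas and, on complete inputs, all $k$-CNF formulas. The following theorem is proved in Appendix A.6.

**Theorem 4.7.** *In this model, the following statements hold for $0<\varepsilon\le1/64$.*

*(a) Every class of width-$k$ decision lists satisfies $n(\mathcal F,\varepsilon)\le V\varepsilon^{-p^{-Ck}}$.*

*(b) If the labels are given by a width-$k$ decision list, a list with risk at most $\varepsilon$ can be found with probability $1-\delta$ using $(Kd/\varepsilon)^{p^{-Ck}}\log(2/\delta)$ samples and arithmetic operations.*

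*(c) Suppose that $K=2$ and $p^k\le1/1600$. For sufficiently large $d$, some class of two width-$k$ decision lists satisfies*

$$n(\mathcal F,\varepsilon)\ge\tfrac13\,\varepsilon^{-p^{-k}/6400},$$

*even when $P$ is restricted to complete inputs.*

Thus the exponential dependence of $\kappa$ on $b$ cannot be removed. The proof of (a) also covers classifiers that see the WFs only through $k$ maxima of per-feature scores over the observed entries. For these max-pooling classifiers, one maximizer for each score provides the cover.

## 5. Conclusion

For binary agnostic learning under known, independent, regular weakening, the VC dimension and the one-sided sensitivity together characterize dimension-free learnability. The number of WFs that a predictor uses can be arbitrarily large, provided that few of them are individually decisive at any one input. In that case, further weakening of the data followed by one call to ERM gives a polynomial rate without estimating any WF.

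## A. Proofs

### A.1. Proof of Lemma 4.1

Write $s=s(u)$. If $s=0$, then $u$ is constant and $b(u)=0$, so assume $s\ge1$. Let $M$ be the largest number of disjoint blocks at any set. Let $M_\ell$ be the same maximum for blocks of size at most $\ell$.

**Step 1: reduction to small blocks.** Take disjoint blocks $B_1,\dots,B_M$ at $A$, and put $B_0=\emptyset$. Choose an inclusion-maximal $A'\supseteq A$ such that

$$u(A'\cup B_j)=u(A\cup B_j)\qquad(0\le j\le M).$$

By maximality, every $i\notin A'$ is a singleton block at one of the sets $A'\cup B_j$. Hence $|N\setminus A'|\le(M+1)s\le2Ms$. The sets $B_j\setminus A'$ with $j\ge1$ are disjoint blocks at $A'$, and at least half of them have size at most $4s$. Thus $M\le2M_{4s}$.

**Step 2: counting small blocks.** Put $\rho=1/(8s)$. If $U$ contains each element of a fixed subset of $N$ independently with probability $\rho$, then for every $A$,

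$$\Pr[u(A\cup U)\ne u(A)]\le-s\log(1-\rho)\le1/7 . \tag{A.1}$$

To see this, add the elements at independent rate-one exponential times and stop at time $-\log(1-\rho)$. At every moment, the value of $u$ changes at rate at most $s$.

Let $2\le\ell\le4s$, and take $M_\ell$ disjoint inclusion-minimal blocks of size at most $\ell$ at some $A$. If at least half have size less than $\ell$, then $M_\ell\le2M_{\ell-1}$.

Otherwise, let $U$ be a $\rho$-random subset of $N\setminus A$, and consider one of the blocks $B$ of size $\ell$. Since $\ell\rho\le1/2$, it meets $U$ with probability at least $3\ell\rho/4$. Condition on the least element $i$ of $B\cap U$, in a fixed order. Then $U\setminus\{i\}$ is a $\rho$-random subset of a fixed set. Minimality of $B$ gives $u(A\cup\{i\})=u(A)$. Applying (A.1) at $A\cup\{i\}$ and at $A\cup B$, we have, with conditional probability at least $5/7$,

$$u(A\cup U)=u(A)\ne u(A\cup B)=u(A\cup B\cup U).$$

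On this event, $B\setminus U$ is a block at $A\cup U$ of size less than $\ell$. Taking expectations,

$$M_{\ell-1}\ge\frac{M_\ell}2\cdot\frac{3\ell}{32s}\cdot\frac57\ge\frac{\ell}{30s}M_\ell .$$

In both cases $M_\ell\le(30s/\ell)M_{\ell-1}$. Since $M_1=s$,

$$M\le2M_{4s}\le\frac{(30s)^{4s}}{15\,(4s)!}\le\frac{(7.5e)^{4s}}{15}\le\frac{2^{18s}}{15}.$$

**Step 3: fractional covers.** Write $b=b(u)$. If a random set $Z$ contains each element with probability at most $\alpha$, an optimal cover $\pi$ at any $A$ gives

$$\Pr[u(A\cup Z)\ne u(A)]\le\mathbb E\,\pi(Z)\le b\alpha . \tag{A.2}$$

By linear programming duality, there are a set $A$ and a random block at $A$ that contains each element with probability at most $1/b$. Draw $r=\lfloor\sqrt{b/2}\rfloor$ independent copies $B_1,\dots,B_r$. Let $Z$ consist of the elements lying in at least two copies. Define $Z_j$ in the same way after omitting $B_j$.

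The sets $Z$ and $Z_j$ contain each element with probability at most $r^2/(2b^2)$. Moreover, $Z_j$ is independent of $B_j$, and $B_j\cup Z=B_j\cup Z_j$. By (A.2), each of the equalities

$$u(A\cup Z)=u(A),\qquad u(A\cup B_j\cup Z)=u(A\cup B_j)$$

fails with probability at most $1/4$. Hence $B_j\setminus Z$ is a block at $A\cup Z$ with probability at least $1/2$. These sets are disjoint, so $M\ge r/2$. Therefore $\sqrt{b/2}<2M+1\le3M$, and $b\le18M^2\le2^{36s}$. ∎

### A.2. Proof of Lemma 4.2

Denote the sum in (4.1) by $\Psi(u)$. We use induction on $|N|$. The case $N=\emptyset$ is immediate.

Choose a cover $\pi$ of the blocks at $\emptyset$ with $\pi(N)\le b$. Number the elements $1,2,\dots$ so that $\pi_1\ge\pi_2\ge\cdots$. If $\pi_1=0$, then $u$ is constant and the claim holds.

Otherwise, call a nonempty set $Q$ *dense* if $\max Q\le b|Q|$. We claim that every block $U=\{i_1<i_2<\cdots\}$ at $\emptyset$ has a dense initial segment. If it does not, then $i_q\ge bq+1$ for every $q$, and so

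$$\pi(U)\le\sum_{q=1}^{|U|}\frac1b\sum_{j=b(q-1)+2}^{bq+1}\pi_j\le\frac{\pi(N)-\pi_1}{b}<1 .$$

This contradicts the covering condition.

Let $\mathcal Q$ consist of the dense sets with no dense proper initial segment. Every set has at most one initial segment in $\mathcal Q$, and every block has one. For $Q\in\mathcal Q$, define $u_Q(U')=u(Q\cup U')$ on subsets of $\{i\in N:i>\max Q\}$.

The weights in (4.1) sum to one. Subtracting $u(\emptyset)$ and grouping the sets by their initial segment in $\mathcal Q$ therefore gives

$$\Psi(u)=u(\emptyset)+\sum_{Q\in\mathcal Q}\big(\Psi(u_Q)-u(\emptyset)\big)\prod_{i\in Q}y_i\prod_{\substack{i\le\max Q\\ i\notin Q}}(1-y_i). \tag{A.3}$$

There are at most $\binom{bq}{q}\le(eb)^q$ dense sets of size $q$. The absolute values of the products in (A.3) thus sum to at most

$$\sum_{q\ge1}(eb)^q(12b)^{-q}\Big(1+\frac1{12b}\Big)^{bq}\le\sum_{q\ge1}\Big(\frac{e^{13/12}}{12}\Big)^q\le\sum_{q\ge1}4^{-q}=\frac13 .$$

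Each block of $u_Q$ at $A$ is a block of $u$ at $Q\cup A$, so $b(u_Q)\le b$. By induction, $|\Psi(u_Q)|\le2$. Hence $|\Psi(u)|\le1+3\cdot\frac13=2$. ∎

### A.3. Proof of Theorem 4.3

We first construct a rule in one variable. Let

$$\Omega=\bigcup_{t\in[0,1]}\Big\{z\in\mathbb C:\ |z-t|\le\frac{t+1/\Lambda}{12b}\Big\}.$$

**Lemma A.1.** *For $0<\varepsilon\le1/2$, there are nodes $t_i\in[0,1/\Lambda]$ and real weights $\lambda_i$ with $\sum_i|\lambda_i|\le\varepsilon^{-\kappa_0}$, where $\kappa_0=\Lambda^{Cb}$, such that*

$$\Big|\phi(1)-\sum_i\lambda_i\phi(t_i)\Big|\le\varepsilon$$

*for every polynomial $\phi$ with $|\phi|\le2$ on $\Omega$.*

*Proof.* Set $\rho=1/(48b)$, $\eta=(1+\Lambda)^{-1/\rho}$ and $\beta=1+\eta/2$. Define

$$t(\zeta)=\frac{(1-(1-\eta)\zeta)^{-\rho}-1}{\Lambda},$$

so that $t(0)=0$ and $t(1)=1$.

For $|\zeta|\le\beta$, the number $1-(1-\eta)\zeta$ has positive real part and modulus in $[\eta/2,2]$. Hence

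$$-\rho\log(1-(1-\eta)\zeta)=v+v',\qquad v\in[0,\log(1+\Lambda)],\quad|v'|\le2\rho .$$

With $t=(e^v-1)/\Lambda\in[0,1]$, we obtain

$$|t(\zeta)-t|=(t+1/\Lambda)|e^{v'}-1|\le4\rho\,(t+1/\Lambda).$$

Thus $t(\zeta)\in\Omega$. By Cauchy's estimate, $\phi(t(\zeta))=\sum_ja_j\zeta^j$ with $|a_j|\le2\beta^{-j}$. In particular, for every integer $J\ge1$,

$$\Big|\phi(1)-\sum_{j\le J}a_j\Big|\le4\beta^{-J}/\eta . \tag{A.4}$$

Put $\gamma=1/242$ and $\zeta_i=\gamma i/(2J)$ for $0\le i\le2J$. Let $\ell_i$ be the Lagrange polynomials for these points. Define

$$t_i=t(\zeta_i)\in[0,1/\Lambda],\qquad\lambda_i=\sum_{j\le J}[\zeta^j]\ell_i .$$

On $|\zeta|\le\gamma$ we have $|\ell_i(\zeta)|\le(4J)^{2J}/(i!\,(2J-i)!)$. These bounds sum to at most $(4e)^{2J}\le121^J$. Cauchy's estimate now gives

$$\sum_i|\lambda_i|\le2\cdot121^J\gamma^{-J}\le2^{16J}.$$

Applied to the Taylor polynomial of degree $2J$, these weights return $\sum_{j\le J}a_j$ exactly. The Taylor remainder at each $\zeta_i$ is at most $\gamma^{2J}/2$ in absolute value, so it contributes at most $(121\gamma)^J=2^{-J}$.

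Together with (A.4), the total error is at most $5e^{-J\eta/4}/\eta$. Choose

$$J=\Big\lceil\frac4\eta\log\frac5{\eta\varepsilon}\Big\rceil\le\Lambda^{Cb}\log_2(1/\varepsilon).$$

This gives the required accuracy and norm. ∎

*Proof of Theorem 4.3.* We claim that $|\Phi_{F,x}|\le2$ whenever one argument lies in $\Omega$ and the others lie in $[0,1]$.

Fix $t\in[0,1]^m$, and replace $t_h$ by $t_h+\tau$, where $|\tau|\le(t_h+1/\Lambda)/(12b)$. For a state $a$ with an $h$-th move, put

$$y_a=-\tau\,W^2(a,a^{(h)})/T_t(a,a).$$

Since

$$T_t(a,a)\ge w^2+t_hW^2(a,a^{(h)})\ge(1/\Lambda+t_h)W^2(a,a^{(h)}),$$

we have $|y_a|\le1/(12b)$.

Row $a$ of $T_t+\tau E_h$ is obtained from $T_t(a,\cdot)$ by transferring the complex fraction $y_a$ of its mass at $a$ to $a^{(h)}$. Draw $z$ by weakening $x^{\mathrm w}$ with the stochastic matrix $T_t$. Consider the slice at $(z,x^{\mathrm o})$ formed by the $h$-th moves of those coordinates that satisfy $z_j=x_j^{\mathrm w}$ and have such a move. The perturbed value of $\Phi_{F,x}$ is the expectation over $z$ of the sum (4.1) for this slice, with weights $y_{x_j^{\mathrm w}}$. Lemma 4.2 proves the claim.

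Now set $L_0=m/\varepsilon$ and $L_h=L_{h-1}^{1+\kappa_0}$. Let $\lambda^{(h)}$ be the rule of Lemma A.1 for accuracy $1/L_{h-1}$, and take

$$\lambda=\lambda^{(1)}\otimes\cdots\otimes\lambda^{(m)}.$$

The product of the norms of the first $h$ rules is at most $L_h/L_0$.

Starting from $\Phi_{F,x}(1,\dots,1)=F(x)$, replace evaluation at 1 by $\lambda^{(h)}$ for $h=1,\dots,m$ in turn. By the claim, replacement $h$ changes the value by at most

$$\frac{L_{h-1}}{L_0}\cdot\frac1{L_{h-1}}=\frac\varepsilon m .$$

Summing these changes proves (4.2). Finally,

$$\|\lambda\|_1\le(m/\varepsilon)^{(1+\kappa_0)^m}\le\varepsilon^{-\Lambda^{Cmb}}.\qquad∎$$

### A.4. Proof of Theorem 4.4

Let $(\widetilde X,\widetilde Y)$ be a transformed sample, and let $\widetilde R$ be the risk under its law. For $f,f'\in\mathcal F$, put $F=(f-f')/2$. Then

$$R(f')-R(f)=\mathbb E[YF(X)],$$

and the same identity holds for the transformed law. Since $WH_t=T_t$,

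$$\|\lambda\|_1\,\mathbb E[\widetilde YF(\widetilde X)]=\mathbb E\Big[Y\sum_t\lambda(t)\Phi_{F,X}(t)\Big].$$

Equation (4.2) therefore gives

$$R(f')-R(f)\le\varepsilon+\|\lambda\|_1\big(\widetilde R(f')-\widetilde R(f)\big).$$

The transformed samples are independent and identically distributed. Taking $f'=\hat f$ and applying (3.1) proves (4.3). The sample bound follows by using accuracy $\varepsilon/2$ and increasing the constant in the exponent. ∎

### A.5. Proof of Theorem 4.5

Both of our lower bounds use the following form of the moment-matching method. Measures are written as row vectors.

**Lemma A.2.** *Fix $x^{\mathrm o}$ and $f,f'\in\mathcal F$, and put $F=(f-f')/2$. Let $\mu_\theta$ depend polynomially on $\theta$ and be a probability law on $\mathcal S^d$ for $\theta\in[0,\Theta]$. Suppose that, for an integer $D\ge1$:*

*(i) $\|\mu_\theta W^{\otimes d}\|_1\le e^{D/10}$ for all complex $|\theta|\le2\Theta$;*

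*(ii) no polynomial of degree at most $D$ is uniformly within $2\varepsilon$ of $g(\theta)=\langle\mu_\theta,F\rangle$ on $[0,\Theta]$.*

*Then $n(\mathcal F,\varepsilon)\ge e^{D/2}/3$, even for targets supported within the supports of the $\mu_\theta$.*

*Proof.* By (ii) and the Hahn–Banach theorem, some signed measure $\nu$ on $[0,\Theta]$ has norm one, annihilates all polynomials of degree at most $D$, and satisfies $\int g\,d\nu>2\varepsilon$. Define

$$\mu=\int\mu_\theta\,d\nu,\qquad\bar\mu=\int\mu_\theta\,d|\nu|,\qquad P_\pm(x,y)=\tfrac12\big(\bar\mu(x)\pm y\mu(x)\big).$$

The $P_\pm$ are probability laws. A classifier $h$ has risks $\frac12\mp\frac12\langle\mu,h\rangle$ under them. Its two excess risks therefore sum to at least $\langle\mu,F\rangle>2\varepsilon$. No output is acceptable for both laws, so a successful learner requires total variation distance at least $1/3$ between the two observed datasets.

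By (i) and Cauchy's estimate, the coefficient of $\theta^j$ in $\mu_\theta W^{\otimes d}$ has norm at most $e^{D/10}(2\Theta)^{-j}$. Since $\nu$ removes the terms with $j\le D$,

$$\|\mu W^{\otimes d}\|_1\le e^{D/10}2^{-D}\le e^{-D/2}.$$

The left side is the total variation distance for one observed sample. Hence $ne^{-D/2}\ge1/3$. ∎

*Proof of Theorem 4.5.* For the first bound, use the uniform law on a shattered set of size $V$, with a uniformly random labeling. If $n\le V/2$, at least half of the points are unseen. With probability at least $1/2$, any learner errs on at least half of those points, even if it receives exact inputs. Thus $n>V/2$ is necessary.

For the second bound, assume $s(\mathcal F)\ge1$ and put $r=\lceil s(\mathcal F)/2\rceil$. There are $f,f'$, an input $x$, and moves $a_j\to a_j'$ at $r$ distinct coordinates that all change $F=(f-f')/2$ in the same direction. After swapping $f$ and $f'$ if necessary, each of these moves increases $F$ by at least one.

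Let $\mu_\theta$ perform the moves independently with probability $\theta$. Set

$$D=\big\lfloor(wr/2000)^{1/3}\big\rfloor,\qquad\Theta=10D^2/r\le1 .$$

If $D=0$, the claimed bound is trivial for small $c$, so assume $D\ge1$.

Transitivity places the support of $W(a_j',\cdot)$ inside that of $W(a_j,\cdot)$. Their chi-squared divergence is therefore at most $1/w$. Applying the Cauchy–Schwarz inequality in each coordinate gives, for $|\theta|\le2\Theta$,

$$\|\mu_\theta W^{\otimes d}\|_1\le(1+|\theta|^2/w)^{r/2}\le\exp\big(200D^4/(wr)\big)\le e^{D/10}.$$

This proves (i).

For (ii), we use the argument of Nisan & Szegedy (1994). At $\theta=1/(4r)$, exactly one move occurs with probability at least $3/16$, and two or more occur with probability at most $1/32$. Hence

$$g(1/(4r))-g(0)\ge\tfrac3{16}-\tfrac2{32}=\tfrac18 .$$

A polynomial $Q$ within $2\varepsilon\le1/32$ of $g$ must then have slope at least $r/4$ somewhere in $[0,\Theta]$. If its degree is at most $D$, Markov's polynomial inequality gives

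$$\|Q'\|_\infty\le\frac{2D^2}{\Theta}\|Q\|_\infty\le\frac{33r}{160}<\frac r4 ,$$

a contradiction. Lemma A.2 completes the proof. ∎

### A.6. Proof of Theorem 4.7

**(a)** Removing entries never makes a term become true. The output of a list can therefore change only if an entry of its first true term is removed. Assigning weight one to those entries gives $b(f)\le k$. Every block for a difference is a block for one of the two functions, so $b(\mathcal F)\le2k$.

In this model $m=1$ and $\Lambda=4(2-p)/p^3\le p^{-6}$. Apply Theorem 4.4.

**(b)** We use the greedy algorithm of Rivest (1987), in a statistical form following Kearns (1998). There are at most $M=(Kd+1)^k$ terms. Put $\tau=\varepsilon/(2M)$.

Given a partial list, consider each unused term $T$ and each label $\sigma$. Let $F_T$ indicate that $T$ holds and that no term in the partial list holds. Estimate

$$e(T,\sigma)=\mathbb E\big[\mathbf 1\{Y\ne\sigma\}F_T(X)\big]$$

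within $\tau$, and append a pair with the smallest estimate. Stop when the empty term is appended.

Each $F_T$ is a width-$k$ list with values in $\{0,1\}$, so $b(F_T)\le k$. Use Theorem 4.3 at accuracy $\tau/2$, and average

$$\|\lambda\|_1\operatorname{sign}(\lambda(t))\,\mathbf 1\{Y\ne\sigma\}\,F_T(\widetilde X)$$

over fresh samples, where $Y$ is the original label. There are at most $2M^2$ estimates. By Hoeffding's inequality, $O(\|\lambda\|_1^2\tau^{-2}\log(2M/\delta))$ samples for each make all of them accurate with probability $1-\delta$. This gives the stated resource bound.

Before the algorithm stops, the target list has a first rule whose term is still unused. For this rule $e(T,\sigma)=0$, because all earlier target terms already occur in the partial list. Each appended rule therefore contributes error at most $2\tau$. The final risk is at most $2M\tau=\varepsilon$.

**(c)** Let the exact values be 0 and 1, and put

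$$q=p^k,\qquad L=\log(1/\varepsilon),\qquad D=\Big\lfloor\frac{L}{1600q}\Big\rfloor,\qquad\Theta=\frac{D}{50q}.$$

Since $q\le1/1600$, we have $D\ge1$, $D\ge L/(3200q)$ and $\Theta\ge2L$.

Use $G$ disjoint groups of $k$ features, fixing any remaining features to 0. Let $f=+1$ exactly when some group consists entirely of ones, and let $f'\equiv-1$. Both are width-$k$ lists.

Let $\pi$ be uniform on $\{0,1\}^k\setminus\{\mathbf 1\}$, and let $\sigma=(\delta_1-\delta_0)^{\otimes k}$. For $G\ge2^k\Theta$,

$$\mu_\theta=(\pi+\theta\sigma/G)^{\otimes G}$$

is a probability law on complete inputs for every $\theta\in[0,\Theta]$.

We verify the conditions of Lemma A.2. First, $\sigma W^{\otimes k}=q\sigma$. The measure $\pi W^{\otimes k}$ vanishes at $\mathbf 1$ and is positive on the rest of $\{0,1\}^k$. Uniformly for $|\theta|\le2\Theta$, it follows that

$$\big\|(\pi+\theta\sigma/G)W^{\otimes k}\big\|_1=1+\frac{q(|\theta|-\operatorname{Re}\theta)}G+O(G^{-2})$$

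as $G\to\infty$. Since $4q\Theta<D/10$, condition (i) holds for sufficiently large $G$.

Next, $1-g(\theta)=(1-\theta/G)^G\in[0,e^{-\theta}]$. Suppose that a polynomial $Q$ of degree at most $D$ approximates this function within $2\varepsilon$. Then $Q(0)\ge1-2\varepsilon$, while $|Q|\le3\varepsilon$ on $[L,\Theta]$.

Chebyshev's extremal inequality says that a polynomial of degree at most $D$ bounded by one on $[-1,1]$ has modulus at most $\cosh(D\operatorname{arccosh}(1+z))\le e^{D\sqrt{2z}}$ at distance $z$ outside that interval on the real line. After rescaling, $z=2L/(\Theta-L)\le4L/\Theta$. Therefore

$$|Q(0)|\le3\varepsilon\exp\big(D\sqrt{8L/\Theta}\big)=3\varepsilon\exp\big(\sqrt{400qDL}\big)\le3\sqrt\varepsilon\le\tfrac38 .$$

This contradicts $Q(0)\ge1-2\varepsilon$ and proves (ii). Lemma A.2 gives

$$n(\{f,f'\},\varepsilon)\ge\tfrac13e^{D/2}\ge\tfrac13\varepsilon^{-1/(6400q)}.\qquad∎$$

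## B. Limitation

The necessity theorem allows the target law to use every state in $\mathcal S$. For under-reporting and misobservation, all states are exact values, so this is the usual distribution-free setting. For missing values, it means that target inputs may be incomplete. If targets are promised to be complete, Theorem 4.4 applies to any extension of the class to incomplete inputs, but we do not prove that a low-sensitivity extension is necessary.

We assume a known mechanism that acts independently on the features. Complementary features that are never observed exactly are not regular and fall outside the characterization.

The characterization is qualitative in $s$. Our general exponent is doubly exponential in $s$, whereas Theorem 4.7(c) forces only a singly exponential one. A polynomial bound in Lemma 4.1 would largely close this gap. We do not know whether such a bound holds.

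Finally, extrapolated ERM inherits the computational difficulty of agnostic ERM. Polynomial running time is claimed only in Theorem 4.7(b).
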